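\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\renewcommand{\P}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}

\begin{document}

\title[Sharp widths for analytic networks over $\R$ and $\C$]{Sharp widths for shallow analytic networks over $\R$ and $\C$:\\
{\small One parameter per polynomial coefficient}}
\author{Claude}
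\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 41A30, 41A10, 41A25}
\keywords{Shallow neural network, analytic activation function, minimal width, approximation of polynomials, exponential approximation rate, lattice tiling}

\begin{abstract}
We determine asymptotically how many neurons a real or complex shallow network needs in order to approximate every polynomial of degree $m$ in $d$ variables to arbitrary accuracy. For $d\geq3$ and every analytic activation on $\R$ or $\C$ which is not the sum of a polynomial and a single exponential, $(1+o(1))\binom{m+d}{d}/(d+2)$ neurons suffice as $m\to\infty$. This amounts to one network parameter per coefficient and is optimal for the usual analytic activations. The statement is false for each excluded activation. In two variables it holds for $\tanh$ and all other non-holonomic activations, but fails for the sine.

As an application, we find the exact constant in the exponential rate at which $\tanh$ and sigmoid networks approximate bounded holomorphic functions of $d\geq2$ variables.
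\end{abstract}

\maketitle

\section{Introduction}

Many functions which arise in scientific computing are analytic, and so are many of the activation functions used to approximate them. The classical link between the two is provided by polynomials: The target is replaced by a polynomial, and the polynomial is replaced by a network. The first step is very well understood. Here we determine the cost of the second.

Let $\K\in\{\R,\C\}$, let $U\subseteq\K$ be non-empty, open and connected, and let $\sigma:U\to\K$ be analytic. The main case is $U=\K$, but a smaller domain allows us to include e.g.\ the complex $\tanh$. Fix a non-empty bounded open set $D\subseteq\K^d$ and denote by $\M_{\sigma,n}$ the class of shallow networks
\[
f_\Theta(z)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot z+b_i),\qquad \Theta=(a_i,w_i,b_i)_{i=1}^n\in(\K\times\K^d\times\K)^n,
\]
where $w\cdot z=\sum_jw_jz_j$ and $w_i\cdot\overline D+b_i\subseteq U$. Let $\P_m$ be the space of polynomials of degree at most $m$ on $\K^d$, and let $N_m=\binom{m+d}d$ be its dimension. Our starting point is the following result \cite[Theorem 1.1]{PW}.

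\begin{theorem*}[Park and Wojtowytsch]
If $\sigma$ is given by a globally convergent power series and is not a polynomial, then $\bigcup_n\M_{\sigma,n}$ and $\bigcup_m\P_m$ have the same closure in $C^0(\overline D)$.
\end{theorem*}

As observed in \cite{PW}, the number of neurons in the proof depends on the polynomial but not on the accuracy. We are thus led to the quantity
\[
W_\sigma(m)=\inf\big\{n:\ \P_m\subseteq\overline{\M_{\sigma,n}}\ \text{ in }C^0(\overline D)\big\}.
\]
In the real case, Chong \cite{Chong} showed that $W_\sigma(m)\leq N_m$ for non-polynomial $\sigma$. A neuron has $d+2$ parameters, so a parameter count suggests the much smaller value $N_m/(d+2)$. The count is far from conclusive, since a network which converges to a polynomial must match $N_m$ Taylor coefficients and also suppress infinitely many others. Whether the count is attained depends on the differential equations which $\sigma$ satisfies.

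\begin{definition}
\begin{enumerate}
\item We call $\sigma$ \emph{degenerate} if some derivative $g=\sigma^{(j)}$, $j\geq0$, satisfies $(c_0+c_1z)\,g'=c_2\,g$ with constants $c_0,c_1,c_2\in\K$ which are not all zero.
\item We call $\sigma$ \emph{holonomic} if $\sum_{i=0}^kp_i\,\sigma^{(i)}=0$ with polynomials $p_i$ which are not all zero.
\end{enumerate}
\end{definition}

For $U=\K$, the degenerate functions are precisely those of the form $p(z)+Ce^{\lambda z}$ with a polynomial $p$. In particular, GELU, the Gaussian, $\arctan$ and $\sin$ are non-degenerate. The functions $\tanh$, sigmoid, softplus and SiLU are not even holonomic. These facts are checked in Appendix \ref{app activations}.

\begin{theorem}\label{thm upper}
Let $\K\in\{\R,\C\}$ and let $\sigma:U\to\K$ be analytic.
\begin{enumerate}
\item If $d\geq3$ and $\sigma$ is not degenerate, then for all integers $m,L\geq1$
\begin{equation}\label{eq explicit}
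W_\sigma(m)\leq\frac{1+1/L}{d+2}\binom{m+2(d+2)L+3d}{d}.
\end{equation}
In particular, $W_\sigma(m)\leq\frac{N_m}{d+2}+O\big(m^{d-1/2}\big)$.
\item If $d=2$ and $\sigma$ is not holonomic, then $W_\sigma(m)\leq\frac{N_m}4+O\big(m^{5/3}\big)$.
\end{enumerate}
The implied constants depend only on $d$.
\end{theorem}

The networks which we construct converge to the given $p\in\P_m$ locally uniformly together with all derivatives, and each of them has exactly $p$ as its Taylor polynomial of degree $m$ at the origin. Our second result shows that the constant $\frac1{d+2}$ is optimal and that the hypotheses cannot be dropped. We say that $\sigma$ is \emph{rational-exponential} if $\sigma(z)=\psi(e^{\lambda z})$ for some $\lambda\in\C$ and a complex rational function $\psi$. Examples are $\tanh$, the sigmoid and $\sin$.

\begin{theorem}\label{thm lower}
Let $d,m\geq1$.
\begin{enumerate}
\item Assume that $\sigma$ is rational-exponential, or that $\K=\R$ and $\sigma$ is definable in an o-minimal expansion of the real field. Then $W_\sigma(m)\geq N_m/(d+2)$.
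\item If $\sigma(z)=p(z)+Ce^{\lambda z}$ with $\deg p\leq j$, then $W_\sigma(m)\geq(N_m-N_j)/(d+1)$.
\item If $d=1$, then $W_{\sin}(m)\geq N_m/2$. If $d=2$ and $3\mid m$, then $W_{\sin}(m)\geq(N_m-1)/3$.
\end{enumerate}
\end{theorem}

Apart from the sine, all real activations named above are definable in the structure generated by the Pfaffian functions, which is o-minimal \cite{Wilkie}. Some assumption is needed in the first claim, since $W_\sigma(m)=O(m^{d-1})$ for the specially designed analytic activation of Maiorov and Pinkus \cite{MP}. The two theorems combine as follows.

\begin{corollary}
\begin{enumerate}
\item Let $d\geq3$ and let $\sigma:\K\to\K$ be analytic. Then
\[
\limsup_{m\to\infty}\frac{(d+2)\,W_\sigma(m)}{N_m}\leq1
\]
if and only if $\sigma$ is not of the form $p(z)+Ce^{\lambda z}$. This equivalence fails for $d=1$ and $d=2$.
\item We have $\lim_{m\to\infty}(d+2)\,W_\sigma(m)/N_m=1$ for $\tanh$, the sigmoid, and the real softplus and SiLU functions if $d\geq2$. The same holds for the sine and the real GELU, Gaussian and $\arctan$ functions if $d\geq3$.
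\end{enumerate}
\end{corollary}

For analytic targets, a constant factor in the width changes the \emph{exponent} of the error. Let $Q=[-1,1]^d$, let $R>1$, and let $\mathcal E_R\subset\C$ be the interior of the ellipse with foci $\pm1$ whose semi-axes add up to $R$. Denote by $\mathcal B_R$ the class of holomorphic functions on $\mathcal E_R^d$ which are bounded by $1$ and $\K$-valued on $Q$. With $Q$ in place of $\overline D$, set
\[
e_n(\sigma,R)=\sup_{f\in\mathcal B_R}\ \inf_{g\in\M_{\sigma,n}}\|f-g\|_{C^0(Q)}.
\]

\begin{theorem}\label{thm rate}
Under the hypotheses of either part of Theorem \ref{thm upper}, we have
\[
e_n(\sigma,R)\leq R^{-(1+o(1))\,(d!\,(d+2)\,n)^{1/d}}\qquad\text{as }n\to\infty.
\]
If $\sigma$ is in addition rational-exponential, then
\[
\lim_{n\to\infty}\frac{-\log e_n(\sigma,R)}{n^{1/d}}=\big(d!\,(d+2)\big)^{1/d}\log R.
\]
In particular, this identity holds for $\tanh$ and the sigmoid in every dimension $d\geq2$.
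\end{theorem}

The lower bound does not restrict the size of the weights. For comparison, the estimate $W_\sigma(m)\leq N_m$ leads to the constant $(d!)^{1/d}\log R$, which in two variables is half of the true value.

The approximation of polynomials by networks with small inner weights has a long history, for which we refer to \cite{Pinkus}. Mhaskar \cite{Mhaskar} used $O(m^d)$ neurons and deduced rates of the form $\exp(-cn^{1/d})$ for analytic targets; see \cite{DLM,LMX} for later work on rates for $\tanh$ networks. The closest earlier statements known to us are Chong's bound $N_m$, which holds even for continuous activations, and the bound $N_m-d$ in \cite{KGDJ} for analytic activations and networks with an output bias. Trenn \cite{Trenn} used the parameter count as a necessary condition for matching all Taylor polynomials of a given degree. Our construction shows that this condition is asymptotically sufficient.

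The best bound which we can extract from existing tools is $2\lceil N_m/(d+1)\rceil$, see Remark \ref{rem doubling}. It combines the Alexander--Hirschowitz theorem \cite{AH} with a doubling argument which is familiar from tensor rank \cite{BT} and from interpolation by networks \cite{MT}. Theorem \ref{thm upper} removes the factor $2$, and by exploiting the biases it also passes below $N_m/(d+1)$, the number of $m$-th powers needed to write a generic polynomial. We degenerate a system of equations to a binomial one by means of a convex height function. This device is borrowed from Viro's patchworking and from polyhedral homotopies \cite{HS}, and its use for rank estimates is due to Draisma \cite{Draisma}. The main new ingredient is the pair of lattice tilings in Section \ref{sec three}.

\section{Proof of Theorem \ref{thm upper}: Upper bounds on the width}

\subsection{A primer on regular zeros and tilings}

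A point $\Theta_0$ is a \emph{regular zero} of an analytic map $\Phi$ between open subsets of finite-dimensional $\K$-vector spaces if $\Phi(\Theta_0)=0$ and $D\Phi(\Theta_0)$ is surjective. A regular zero remains one if we compose $\Phi$ on the left with a surjective linear map. If $\Phi\circ\pi$ has a regular zero for some analytic map $\pi$, then so does $\Phi$. Regular zeros are also stable under perturbation.

\begin{lemma}\label{lem stable}
Let $\Theta_0$ be a regular zero of $\Phi$, and let $\Phi_t\to\Phi$ in $C^1$ near $\Theta_0$ as $t\to\infty$. Then $\Phi_t$ has a regular zero $\Theta_t$ for large $t$, and $\Theta_t\to\Theta_0$.
\end{lemma}

\begin{proof}
Restrict all maps to an affine subspace through $\Theta_0$ along which $A=D\Phi(\Theta_0)$ is bijective. On a small closed ball around $\Theta_0$ and for large $t$, the map $\Theta\mapsto\Theta-A^{-1}\Phi_t(\Theta)$ has derivative of norm at most $1/2$ and moves $\Theta_0$ by $o(1)$. Its fixed point has the required properties.
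\end{proof}

We apply this to the Taylor coefficients of a network with $n$ neurons,
\[
\Phi_{m,n}(\Theta)=\big(\partial^\alpha f_\Theta(0)\big)_{|\alpha|\leq m}=\Big(\sum_{i=1}^na_i\,w_i^\alpha\,\sigma^{(|\alpha|)}(b_i)\Big)_{|\alpha|\leq m},
\]
where $a_i\in\K$, $w_i\in\K^d$ and $b_i\in U$ are arbitrary.

\begin{lemma}\label{lem zoom}
If $\Phi_{m,n}$ has a regular zero, then $W_\sigma(m)\leq n$.
\end{lemma}

\begin{proof}
Let $\Theta_0$ be the regular zero and $p=\sum_{|\alpha|\leq m}p_\alpha z^\alpha/\alpha!$. By Lemma \ref{lem stable}, for small $\delta>0$ there are parameters $\Theta_\delta\to\Theta_0$ such that $\Phi_{m,n}(\Theta_\delta)=(\delta^{m+1/2-|\alpha|}p_\alpha)_\alpha$. The network
\[
g_\delta(z)=\delta^{-m-1/2}f_{\Theta_\delta}(\delta z)
\]
belongs to $\M_{\sigma,n}$ for small $\delta$, and its Taylor polynomial of degree $m$ is $p$. The functions $f_{\Theta_\delta}$ are holomorphic and uniformly bounded on a fixed neighbourhood of the origin in $\C^d$. Cauchy's estimates give $g_\delta-p=O(\delta^{1/2})$ on bounded subsets of $\C^d$, and hence the same estimate for every derivative.
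\end{proof}

\begin{remark}\label{rem doubling}
Let all biases equal a point at which no derivative of $\sigma$ vanishes. Up to a scaling of its components, $\Phi_{m,n}$ then lists the coefficients of $\sum_ia_i(1+w_i\cdot z)^m$. By \cite{AH}, its differential is surjective at a generic point if $m\geq5$ and $n=\lceil N_m/(d+1)\rceil$. Appending a copy of the network with opposite outer weights produces a regular zero with $2n$ neurons. The copy serves only to cancel the original. Below, the neurons cancel each other while almost all of their parameters contribute to the rank.
\end{remark}

We replace the multi-index $\alpha$ by $\nu=(\alpha_1,\dots,\alpha_{d-1},y)\in\Z^d$, where $y=|\alpha|$, and denote by $E_m\subset\Z^d$ the set which corresponds to $\{\alpha\in\N_0^d:|\alpha|\leq m\}$. If $\ell$ is a $\K$-valued affine function of $\nu$, then $\pm e^{\ell(\nu)}=a\,w^\alpha$, where $a$ and $w$ depend analytically on $\ell$. It therefore suffices to find signs $\epsilon_i\in\{\pm1\}$ for which
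\begin{equation}\label{eq exponential}
(\ell_i,b_i)_{i=1}^n\longmapsto\Big(\sum_{i=1}^n\epsilon_i\,e^{\ell_i(\nu)}\,c(\nu,b_i)\Big)_{\nu\in E}
\end{equation}
has a regular zero, with $E=E_m$ and $c(\nu,b)=\sigma^{(y)}(b)$.

\begin{definition}
Let $E$ be a set of lattice points and $h:E\to\R$. A non-empty set $T\subseteq E$ is a \emph{face} of $h$ if there is a real affine function $\ell_T$ such that $\ell_T\leq h$ on $E$, with equality exactly on $T$.
\end{definition}

If $T$ is a face of $h$ and meets $E'\subseteq E$, then $T\cap E'$ is a face of $h|_{E'}$. Furthermore, for finite $E$ and all large $M$,
\begin{equation}\label{eq refine}
T'\text{ is a face of }g\ \text{ and }\ T\text{ is a face of }h|_{T'}\quad\Longrightarrow\quad T\text{ is a face of }Mg+h,
\end{equation}
as the affine function $M\ell_{T'}+\ell_T$ shows.

\begin{lemma}\label{lem tilings}
Let $E$ be a finite set of lattice points. For $\nu\in E$, let $c(\nu,\cdot)$ be analytic and non-zero near a point $b$, and set $\rho(\nu)=\partial_bc(\nu,b)/c(\nu,b)$. Let $\T_0,\T_1$ be two partitions of $E$, whose elements we call tiles, with the following properties.
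\begin{enumerate}
\item All tiles of both partitions are faces of a single function $h:E\to\R$.
\item The only function $s:E\to\K$ such that
\begin{equation}\label{eq stress}
\sum_{\nu\in T}s(\nu)\,v(\nu)=0\qquad\text{for all tiles }T,\text{ whenever }v\text{ is affine or }v=\rho,
\end{equation}
is $s=0$.
\end{enumerate}
Then \eqref{eq exponential} has a regular zero for $n=|\T_0|+|\T_1|$ and suitable signs.
\end{lemma}

\begin{proof}
We use one summand for each tile, with sign $+1$ for $\T_0$ and $-1$ for $\T_1$. A set which belongs to both partitions is counted as two tiles. Write the parameters belonging to $T$ as $(t\ell_T+v_T,b_T)$, where $t>0$ is fixed and the affine function $v_T$ and the bias $b_T$ are variable. Divide the $\nu$-th component of \eqref{eq exponential} by $e^{th(\nu)}c(\nu,b)$. As $t\to\infty$, the factor $e^{t(\ell_T-h)}$ converges to the indicator function of $T$. The resulting maps therefore converge locally in $C^1$ to the map with components
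\[
e^{v_{T_0}(\nu)}\,\frac{c(\nu,b_{T_0})}{c(\nu,b)}-e^{v_{T_1}(\nu)}\,\frac{c(\nu,b_{T_1})}{c(\nu,b)},
\]
where $T_0\in\T_0$ and $T_1\in\T_1$ are the tiles which contain $\nu$. The limit vanishes if $v_T=0$ and $b_T=b$ for all $T$. Its differential at this point has the components
\[
\big(\dot v_{T_0}+\dot b_{T_0}\,\rho\big)(\nu)-\big(\dot v_{T_1}+\dot b_{T_1}\,\rho\big)(\nu).
\]
A function $s$ annihilates the range of the differential if and only if it satisfies \eqref{eq stress}. Thus the zero is regular, and Lemma \ref{lem stable} applies.
\end{proof}

\subsection{Networks in three or more variables}\label{sec three}

Every lattice point lies in two tiles, so we need tiles with about $2(d+2)$ points. For $d=3$, a typical tile will consist of two parallel copies of a trapezoid, which has three consecutive points on one line in $y$-direction and two on a neighbouring line. The bias is what allows a neuron to control three collinear points.

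\begin{proof}[Proof of Theorem \ref{thm upper}, first claim]
{\bf Step 1.} In this step, we choose the bias. No derivative of $\sigma$ vanishes identically, so the functions $\rho_y=\sigma^{(y+1)}/\sigma^{(y)}$ are meromorphic on $U$. With $g=\sigma^{(y)}$, the second difference $\rho_y-2\rho_{y+1}+\rho_{y+2}$ is the logarithmic derivative of $gg''/(g')^2$. If it vanished identically, then $(g/g')'=1-gg''/(g')^2$ would be constant on a small interval or disk. We would obtain $g=(c_0+c_1z)g'$ there, and hence on $U$, which is excluded. Avoiding a countable set, we find $b\in U$ such that $\sigma^{(y)}(b)\neq0$ for all $y\geq0$ and such that the numbers $\rho(y)=\rho_y(b)$ satisfy
\begin{equation}\label{eq second difference}
\rho(y)-2\rho(y+1)+\rho(y+2)\neq0
\end{equation}
for all $y\geq0$. We extend $\rho$ recursively to $y<0$ so that \eqref{eq second difference} holds on $\Z$.

{\bf Step 2.} Set $q=d-1\geq2$ and write $\nu=(u,x,y)\in\Z\times\Z^{q-1}\times\Z$. In this step, we construct two partitions of the $x$-lattice into simplices. Let $e_0=0$, let $e_1,\dots,e_{q-1}$ be the standard basis of $\Z^{q-1}$, and read these indices modulo $q$. Put $S=\{e_0,\dots,e_{q-1}\}$ and define the \emph{colour} of $x$ as $\chi(x)=\sum_jjx_j\in\Z/q\Z$. Since $\chi(e_j)=j$, every translate of $S$ has exactly one vertex of each colour, and
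\[
\mathcal S_\iota=\{\gamma+S:\chi(\gamma)=\iota\},\qquad\iota\in\{0,1\},
\]
are partitions of $\Z^{q-1}$. Indeed, the simplex of $\mathcal S_\iota$ which contains $x$ is given by $\gamma=x-e_{\chi(x)-\iota}$.

All of these simplices are faces of $g(x)=\sum_jx_j^2+(\sum_jx_j)^2$. To see this, put $\xi=x-\gamma$. The function
\[
\sum_j\xi_j(\xi_j-1)+\Big(\sum_j\xi_j\Big)\Big(\sum_j\xi_j-1\Big)
\]
differs from $g(x)$ by an affine function, is non-negative on the lattice, and vanishes exactly for $\xi\in S$.

We claim that for every $r\in\Z$ there are labels $\eta_r:\mathcal S_0\cup\mathcal S_1\to\{0,1\}$ such that
\begin{itemize}
\item the two simplices through a point of colour $r$ have the same label, and
\item the two simplices through a point of colour $r+1$ have different labels.
\end{itemize}
Consider the graph whose nodes are the simplices, and in which every point of colour $r$ or $r+1$ is an edge between the two simplices containing it. Every node lies on one edge of each of the two colours. If we start at $\gamma+S\in\mathcal S_0$ and follow first colour $r$ and then colour $r+1$, we arrive at
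\[
\gamma+(2e_r-e_{r-1}-e_{r+1})+S\in\mathcal S_0.
\]
The displacement does not depend on $\gamma$. It is non-zero because $S$ is affinely independent and $e_{r\pm1}\neq e_r$. Every component of the graph is thus an infinite path, along which the labels can be assigned successively.

{\bf Step 3.} We now define the tiles. For $x\in\Z^{q-1}$ and $r\in\Z$, let
\[
\mu(x,r)=\begin{cases}3&\text{if }\chi(x)\equiv r,\\2&\text{if }\chi(x)\equiv r+1,\\1&\text{otherwise.}\end{cases}
\]
For each $x$, cut $\Z$ into consecutive intervals $\dots,I_{x,-1},I_{x,0},I_{x,1},\dots$ such that $I_{x,r}$ has $\mu(x,r)L$ elements and $I_{x,0}$ begins at $0$. We call $\mu=\mu(x,r)$ the \emph{type} of $I_{x,r}$. Any $q$ consecutive intervals have total length
\[
H=(q+3)L=(d+2)L.
\]
Number the points of $I_{x,r}$ increasingly by $0,\dots,\mu L-1$. In this numbering, define the \emph{pieces} $J_{x,r}(j)\subseteq I_{x,r}$ for $-1\leq j\leq2L-1$ by
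\begin{align*}
&J_{x,r}(j)=\{j,j+1\}\cap\{0,\dots,2L-1\}&&\text{if }\mu=2,\\
&J_{x,r}(-1)=\emptyset,\quad J_{x,r}(2i)=J_{x,r}(2i+1)=\{\mu i,\dots,\mu i+\mu-1\}\quad(0\leq i<L)&&\text{if }\mu\in\{1,3\}.
\end{align*}
The non-empty pieces with even $j$ partition $I_{x,r}$, and so do those with odd $j$. Hence for $\iota\in\{0,1\}$, the sets
\[
A(\Sigma,r,j)=\bigcup_{x\in\Sigma}\{x\}\times J_{x,r}(j),\qquad\Sigma\in\mathcal S_\iota,\quad r\in\Z,\quad j\equiv\eta_r(\Sigma)\pmod2,
\]
form a partition $\A_\iota$ of $\Z^{q-1}\times\Z$. Finally, the sets
\[
\{u,u+1\}\times A,\qquad u\equiv\iota\pmod2,\quad A\in\A_\iota,
\]
partition $\Z^d$. Let $\T_\iota$ consist of their non-empty intersections with $E_m$.

{\bf Step 4.} In this step, we verify the first hypothesis of Lemma \ref{lem tilings}. For each $x$, we define $h_x:\Z\to\R$ by $h_x(0)=0$ and its increments. If $y$ is the point with number $k$ in $I_{x,r}$, we set
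\[
h_x(y+1)-h_x(y)=(2L+1)r+\omega_k,
\]
where
\begin{align*}
&\omega_i=2i+\tfrac32\quad(0\leq i<L)&&\text{if }\mu=1,\\
&\omega_k=k\quad(0\leq k\leq2L-2),\qquad\omega_{2L-1}=2L-\tfrac12&&\text{if }\mu=2,\\
&\omega_{3i}=\omega_{3i+1}=2i+\eta,\qquad\omega_{3i+2}=2i+\tfrac32\quad(0\leq i<L)&&\text{if }\mu=3.
\end{align*}
In the last line, $\eta$ is the common label $\eta_r$ of the two simplices through $x$. In all three cases the last value is $2L-\frac12$, so the increment preceding $I_{x,r}$ is $(2L+1)r+\omega_{-1}$ with $\omega_{-1}=-\frac32$. The increments are non-decreasing, i.e.\ $h_x$ is convex.

Fix a set $A(\Sigma,r,j)$ from Step 3 and put $\lambda=(2L+1)r+j$. For $x\in\Sigma$, the function $y\mapsto h_x(y)-\lambda y$ is minimal exactly at the points of $I_{x,r}$ whose number $k$ satisfies $\omega_{k-1}\leq j\leq\omega_k$. From the table we read off that this set is $J_{x,r}(j)$ whenever the latter is non-empty. In type $3$, this uses that $j\equiv\eta\pmod2$. Since $\Sigma$ is affinely independent, there is an affine function $\kappa$ such that for $x\in\Sigma$
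\[
\kappa(x)=\begin{cases}\min_y\big(h_x(y)-\lambda y\big)&\text{if }J_{x,r}(j)\neq\emptyset,\\\min_y\big(h_x(y)-\lambda y\big)-1&\text{if }J_{x,r}(j)=\emptyset.\end{cases}
\]
The affine function $\kappa(x)+\lambda y$ shows that $A(\Sigma,r,j)$ is a face of $(x,y)\mapsto h_x(y)$ on $\Sigma\times\Z$. By Step 2, every set $\{u_0,u_0+1\}\times\Sigma\times\Z$ is a face of $u^2+g(x)$. We restrict to the finite set $E_m$ and apply \eqref{eq refine}. For large $M$, all tiles of $\T_0$ and $\T_1$ are faces of
\[
h(u,x,y)=M\big(u^2+g(x)\big)+h_x(y).
\]

{\bf Step 5.} In this step, we verify the second hypothesis. Assume that $s\neq0$ satisfies \eqref{eq stress}, and extend $s$ by zero to $\Z^d$. Let $u_0$ be the largest integer for which $\varphi=s(u_0,\cdot,\cdot)$ is not identically zero, and let $\iota\equiv u_0\pmod2$. The tiles $\{u_0,u_0+1\}\times A$ give
\begin{equation}\label{eq top}
\sum_A\varphi\,v=0\qquad\text{for all }A\in\A_\iota,\text{ whenever }v\text{ is affine in }(x,y)\text{ or }v=\rho(y).
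\end{equation}
On the tiles $\{u_0-1,u_0\}\times A'$, we test with the affine function $u-u_0+1$ and obtain
\begin{equation}\label{eq below}
\sum_{A'}\varphi=0\qquad\text{for all }A'\in\A_{1-\iota}.
\end{equation}
In \eqref{eq top}, take for $v$ an affine function of $x$ which is $1$ at one vertex of the underlying simplex and $0$ at the others. We find that $\varphi$ sums to zero over every piece used by $\A_\iota$. In particular, $\varphi$ vanishes on all intervals of type $1$.

In intervals of type $1$ and $3$, both partitions use the same non-empty pieces. Every $A'\in\A_{1-\iota}$ has exactly one piece in an interval of type $2$, and by \eqref{eq below} the sum of $\varphi$ over this piece vanishes as well. By the choice of labels, $\A_0$ and $\A_1$ use indices $j$ of opposite parity in an interval of type $2$. In such an interval, $\varphi$ therefore sums to zero over each of the sets $\{0\},\{0,1\},\{1,2\},\dots$, so it vanishes there.

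It follows that on any $A\in\A_\iota$, the function $\varphi$ is either zero or supported on three consecutive points $(x,y),(x,y+1),(x,y+2)$. By \eqref{eq second difference}, the functions $1$, $y$ and $\rho(y)$ are linearly independent on these points. Thus \eqref{eq top} gives $\varphi=0$, a contradiction.

{\bf Step 6.} It remains to count the tiles. For fixed $\iota$, the prisms
\[
\{u,u+1\}\times\Sigma\times\{kH,\dots,kH+H-1\},\qquad u\equiv\iota\pmod2,\quad\Sigma\in\mathcal S_\iota,\quad k\in\Z,
\]
partition $\Z^d$. Each has $2qH$ points and is the union of at most $q(L+1)$ sets $\{u,u+1\}\times A(\Sigma,r,j)$. In the original coordinates, a prism which meets $E_m$ is contained in
\[
\big\{\alpha\in\Z^d:\ \alpha_1,\dots,\alpha_{d-1}\geq-1,\quad\alpha_d\geq-H-(d-1),\quad\alpha_1+\dots+\alpha_d\leq m+H\big\}.
\]
This set has at most $\binom{m+2H+3d}d$ elements. By Lemmas \ref{lem tilings} and \ref{lem zoom},
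\[
W_\sigma(m)\leq|\T_0|+|\T_1|\leq2\cdot\frac{q(L+1)}{2qH}\binom{m+2H+3d}d,
\]
which is \eqref{eq explicit}. The asymptotic bound follows with $L=\lceil\sqrt m\rceil$.
\end{proof}

\subsection{Networks in two variables}

The preceding construction needs three lattice directions. For $d=2$, we create a third one by expanding the neurons with respect to their bias.

\begin{proof}[Proof of Theorem \ref{thm upper}, second claim]
Here $E_m=\{(x,y)\in\Z^2:0\leq x\leq y\leq m\}$. Fix $k\geq1$ and set
\[
\Delta_k=\{(j,l)\in\N_0^2:j+l\leq k\},\qquad B=|\Delta_k|=\binom{k+2}2.
\]
For $0\leq r\leq\lfloor m/B\rfloor$, let $X_r=\{0,\dots,(r+1)B-1\}$ and $Y_r=\{rB,\dots,(r+1)B-1\}$. The rectangles $X_r\times Y_r$ are disjoint and cover $E_m$.

{\bf Step 1.} In this step, we find $b\in U$ for which all of the $B\times B$ matrices
\[
G_r=\big(y^j\,\sigma^{(y+l)}(b)\big)_{y\in Y_r,\ (j,l)\in\Delta_k}
\]
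are invertible. Consider the $B$ functions $z^j\sigma^{(i)}(z)$ with $0\leq j\leq i\leq k$ and their span $V$. Their derivatives of order $rB$ are linearly independent. Otherwise $(\sum_ip_i\sigma^{(i)})^{(rB)}=0$ for polynomials $p_i$ which are not all zero. This is a linear differential equation whose leading coefficient is the last non-zero $p_i$, so $\sigma$ would be holonomic.

The Wronskian of linearly independent analytic functions has isolated zeros. We may therefore choose $b$ such that $F\mapsto(F^{(y)}(b))_{y\in Y_r}$ maps $V$ onto $\K^{Y_r}$ for every $r$. The space $V$ is also spanned by the functions $(z-b)^j\sigma^{(j+l)}(z)$ with $(j,l)\in\Delta_k$, whose $y$-th derivatives at $b$ are
\[
y(y-1)\cdots(y-j+1)\,\sigma^{(y+l)}(b).
\]
These vectors are linear combinations of the columns of $G_r$. Hence $G_r$ is invertible.

{\bf Step 2.} In this step, we solve an auxiliary problem on the set $X_r\times\Delta_k\subset\Z^3$. For $\iota\in\{0,1\}$, partition this set by the cubes $\gamma+\{0,1\}^3$ for which all coordinates of $\gamma$ are congruent to $\iota$ modulo $2$. The cubes are faces of the squared Euclidean norm. We check the second hypothesis of Lemma \ref{lem tilings} for $c\equiv1$.

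Suppose that $s\neq0$ satisfies \eqref{eq stress}, extend it by zero, and let $\varphi=s(x_0,\cdot,\cdot)$ be its last non-zero layer. As in \eqref{eq top} and \eqref{eq below}, $\varphi$ annihilates affine functions on the squares of one family and sums to zero over the squares of the other. On each square of the first family, $\varphi$ is thus a multiple of $(-1)^{j+l}$. The lexicographically largest point $(j,l)$ in the support of $\varphi$ is therefore the upper right corner of such a square. Then $\{j,j+1\}\times\{l,l+1\}$ belongs to the second family and meets the support in just one point, a contradiction.

The cubes which meet $X_r\times\Delta_k$ lie in a set of $(|X_r|+2)\binom{k+6}2$ points. We apply Lemma \ref{lem tilings} and write each exponential as $e^{\ell_i(x)}\tau_i^j\beta_i^l$, where $\ell_i$ is now an affine function of $x$ alone. This shows that
\[
\Psi:(\ell_i,\tau_i,\beta_i)_{i=1}^{n_r}\longmapsto\Big(\sum_{i=1}^{n_r}\epsilon_i\,e^{\ell_i(x)}\,\tau_i^j\beta_i^l\Big)_{x\in X_r,\ (j,l)\in\Delta_k}
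\]
has a regular zero for suitable signs and some $n_r\leq\frac14(|X_r|+2)\binom{k+6}2$.

{\bf Step 3.} We transfer this zero to the rectangle $X_r\times Y_r$. Taylor expansion in $\delta$ gives
\[
\sum_{i=1}^{n_r}\epsilon_i\,e^{\ell_i(x)+\delta\tau_iy}\,\sigma^{(y)}(b+\delta\beta_i)=\sum_{(j,l)\in\Delta_k}y^j\sigma^{(y+l)}(b)\,\frac{\delta^{j+l}}{j!\,l!}\,\Psi_{x,j,l}+O(\delta^{k+1}),
\]
locally in $C^1$ with respect to the parameters. For each $x$, apply $G_r^{-1}$ to this vector indexed by $y\in Y_r$, and multiply the $(j,l)$-th entry of the result by $j!\,l!\,\delta^{-j-l}$. This invertible linear operation turns the left hand side into $\Psi+O(\delta)$. By Lemma \ref{lem stable}, the left hand side has a regular zero for small $\delta>0$. Thus \eqref{eq exponential} has a regular zero for $E=X_r\times Y_r$, $c(\nu,\cdot)=\sigma^{(y)}$ and $n=n_r$.

{\bf Step 4.} Finally, we join the rectangles. Let $\lambda_r(y)=\sum_{i=1}^r(y-iB+\frac12)$ and $h=\max_r\lambda_r$. For $y\in Y_r$, the maximum is attained only at the index $r$. Take all groups of neurons from Step 3 together, add $t\lambda_r(y)$ to the affine functions in the $r$-th group, and divide the component $(x,y)$ by $e^{th(y)}$. As $t\to\infty$, the resulting map on $E=\bigcup_rX_r\times Y_r$ converges locally in $C^1$ to the Cartesian product of the maps for the individual rectangles. It therefore has a regular zero for large $t$. We discard the components outside of $E_m$ and use Lemma \ref{lem zoom} to obtain
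\[
W_\sigma(m)\leq\frac14\binom{k+6}2\sum_{r=0}^{\lfloor m/B\rfloor}\big((r+1)B+2\big)=\frac{1+O(1/k)}4\Big(\frac{m^2}2+O(mB+B^2)\Big).
\]
For $k=\lceil m^{1/3}\rceil$, the right hand side is $N_m/4+O(m^{5/3})$.
\end{proof}

\section{Proof of Theorem \ref{thm lower}: Lower bounds on the width}\label{sec lower}

On a grid, the values of a rational-exponential network are rational functions of suitable parameters. This observation goes back at least to Bartlett and Williamson \cite{BW}. We combine it with two auxiliary results, which are stated quantitatively for use in Section \ref{sec rate} and proved in Appendix \ref{app lemmas}. The first uses discrete Fekete points as in \cite{CL}, and the second uses an annihilating polynomial in the spirit of Strassen \cite{Strassen}.

\begin{lemma}\label{lem grid}
Let $N=N_m$ and $M=2dm^2$. There are points $z^1,\dots,z^N\in Q\cap M^{-1}\Z^d$ such that for every $v\in[-1,1]^N$, some $p\in\P_m$ with real coefficients satisfies $p(z^i)=v_i$ for all $i$ and $\|p\|_{C^0(Q)}\leq2N$.
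\end{lemma}

\begin{lemma}\label{lem gap}
Let $F=(F_1,\dots,F_N)/F_0$, where the $F_i$ are polynomials of degree at most $A\geq1$ in $P$ complex variables. If the integer $k\geq1$ satisfies $k^N>(2NkA)^P$, then there is $v\in[-1,1]^N$ such that
\[
\|F(\zeta)-v\|_\infty\geq\frac1{2Nk^2}\qquad\text{whenever }F_0(\zeta)\neq0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm lower}]
Translations and dilations of $z$ preserve the form of a network and the space $\P_m$. We may thus assume that $Q\subseteq D$. Let $z^1,\dots,z^N$ be the points from Lemma \ref{lem grid}.

{\bf First claim.} Let $\sigma(z)=\psi(e^{\lambda z})$. To a neuron $(a,w,b)$ we assign the $d+2$ variables $a$, $\zeta_0=e^{\lambda b}$ and $\zeta_j=e^{\lambda w_j/M}$ for $1\leq j\leq d$. Then
\[
a\,\sigma(w\cdot z^i+b)=a\,\psi\Big(\zeta_0\prod_{j=1}^d\zeta_j^{Mz^i_j}\Big),
\]
and the exponents are integers of modulus at most $M$. This is a quotient of polynomials of degree $O(M)$ whose denominator does not vanish for any admissible neuron. After passing to a common denominator, the vector $(f_\Theta(z^i))_{i=1}^N$ has the form $F(\zeta)$ of Lemma \ref{lem gap} with
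\begin{equation}\label{eq degree}
P=(d+2)n,\qquad A\leq C_{\psi,d}\,nNM.
\end{equation}
If $P<N$, the lemma applies for large $k$. The polynomial which interpolates $v$ then has positive distance from $\M_{\sigma,n}$.

If $\sigma$ is definable, the vectors $(f_\Theta(z^i))_i$ lie in the image of a definable subset of $\R^{(d+2)n}$ under a definable map. In an o-minimal structure, neither definable maps nor closures increase dimension \cite[Chapter 4]{vdD}. If $\P_m\subseteq\overline{\M_{\sigma,n}}$, the closure of this image contains $[-1,1]^N$, so $(d+2)n\geq N$.

{\bf Second claim.} Every network is the sum of an element of $\P_j$ and a function $\sum_{i=1}^na_ie^{w_i\cdot z}$. The same substitution, without the variables $\zeta_0$ and with the $N_j$ coefficients of the polynomial as additional variables, shows that $\P_m\subseteq\overline{\M_{\sigma,n}}$ implies $(d+1)n+N_j\geq N$.

{\bf Third claim.} If $f\in\M_{\sin,n}$, then all functions $z\mapsto f(\pm z+h)$ lie in the span of the $2n$ functions $\sin(w_i\cdot z)$ and $\cos(w_i\cdot z)$. Linear dependence passes to limits. If the polynomial $p$ is a uniform limit of such networks on $Q$, then the functions $z\mapsto p(\pm z+h)$ on $\frac12Q$, with $h\in\frac12Q$, span a space of dimension at most $2n$. Differentiating in $h$, we see that this space contains all derivatives of the even part and of the odd part of $p$.

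For $d=1$ and $p=z^m$, we obtain $2n\geq m+1$. For $d=2$ and $m=3k$, take
\[
p=z_1^{2k}z_2^k+z_1^kz_2^{2k-1}.
\]
The two monomials have opposite parity, so the space contains every monomial which divides one of them. Hence
\[
2n\geq(2k+1)(k+1)+(k+1)(k-1)=3k(k+1)=\tfrac23(N_m-1).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm rate}: Holomorphic target functions}\label{sec rate}

\begin{proof}
Let $m_n=(d!\,(d+2)\,n)^{1/d}$ and fix $\eta\in(0,1)$. Denote by $T_\alpha(z)=\prod_jT_{\alpha_j}(z_j)$ the products of Chebyshev polynomials. They satisfy $|T_\alpha|\leq1$ on $Q$ and $|T_\alpha|\leq R^{|\alpha|}$ on $\mathcal E_R^d$.

{\bf Upper bound.} Let $f=\sum_\alpha f_\alpha T_\alpha\in\mathcal B_R$. The coefficients lie in $\K$. After the substitution $z_j=(\zeta_j+\zeta_j^{-1})/2$, Cauchy's estimates for the Laurent series give $|f_\alpha|\leq2^dR^{-|\alpha|}$. Hence $f$ has distance at most $C_{d,R}\,m^{d-1}R^{-m}$ from $\P_m$ in $C^0(Q)$. Take $m=\lfloor(1-\eta)m_n\rfloor$ and any $D\supseteq Q$. Theorem \ref{thm upper} gives $W_\sigma(m)\leq n$ for large $n$, so $e_n(\sigma,R)\leq C_{d,R}\,m^{d-1}R^{-m}$. Since $\eta$ is arbitrary, the first claim follows.

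{\bf Lower bound.} Let $\sigma$ be rational-exponential and take $m=\lceil(1+\eta)m_n\rceil$. With $P$ and $A$ as in \eqref{eq degree}, we have $N=N_m\geq m^d/d!\geq(1+\eta)P$. The integer $k=\lfloor(2NA)^{1/\eta}\rfloor+1$ satisfies
\[
k^{N-P}\geq k^{\eta P}>(2NA)^P,
\]
and it grows at most polynomially in $m$. By Lemmas \ref{lem grid} and \ref{lem gap}, there is a real polynomial $p\in\P_m$ with $\|p\|_{C^0(Q)}\leq2N$ whose distance from $\M_{\sigma,n}$ is at least $1/(2Nk^2)$. Its $N$ Chebyshev coefficients are bounded by $2^{d+1}N$, so $|p|\leq2^{d+1}N^2R^m$ on $\mathcal E_R^d$. As $\M_{\sigma,n}$ is invariant under scalar multiplication, we conclude that
\[
e_n(\sigma,R)\geq\frac{R^{-m}}{2^{d+2}N^3k^2}=R^{-(1+\eta+o(1))\,m_n}.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Conclusion and Further Directions}

In three or more variables, a shallow analytic network approximates all polynomials of high degree to arbitrary accuracy with asymptotically one parameter per coefficient. Among activations which are analytic on all of $\K$, the only exceptions are those for which the bias is redundant up to a polynomial. For $\tanh$ and sigmoid networks in two or more variables, approximating a target in $\mathcal B_R$ by way of polynomials loses nothing in the worst-case exponent.

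Several questions are not settled here.
\begin{enumerate}
\item We do not determine the asymptotics of $W_{\tanh}(m)$ for $d=1$. For $d=2$, we do not classify the holonomic activations which attain the parameter count. The sine does not, and the cases of GELU and the Gaussian remain open.
\item The results concern fixed $d$ and large $m$. The explicit estimate \eqref{eq explicit} improves on earlier bounds only if $m$ is large compared to $d$.
\item The approximating networks arise from nested limits and have very large outer weights. We do not know whether the exponent in Theorem \ref{thm rate} can be reached with weights of moderate size.
\end{enumerate}

\appendix

\section{Proof of Lemmas \ref{lem grid} and \ref{lem gap}}\label{app lemmas}

Both proofs use Markov's inequality: A real or complex polynomial $p$ of degree at most $k$ in one variable satisfies $\max_{[-1,1]}|p'|\leq k^2\max_{[-1,1]}|p|$.

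\begin{proof}[Proof of Lemma \ref{lem grid}]
Let $\Gamma=Q\cap M^{-1}\Z^d$. By Markov's inequality, every $p\in\P_m$ satisfies
\[
\max_Q|p|\leq\max_\Gamma|p|+\frac{dm^2}M\max_Q|p|,\qquad\text{so}\qquad\max_Q|p|\leq2\max_\Gamma|p|.
\]
In particular, restriction to $\Gamma$ is injective on $\P_m$. Choose $z^1,\dots,z^N\in\Gamma$ which maximize the modulus of $\det\big((z^i)^\alpha\big)_{i,\,|\alpha|\leq m}$. The maximum is positive. By Cramer's rule, the associated Lagrange polynomials $p_i$ are bounded by $1$ on $\Gamma$, and hence by $2$ on $Q$. Take $p=\sum_iv_ip_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem gap}]
The polynomials $G$ on $\C^N$ of degree less than $k$ in each variable form a space of dimension $k^N$. The linear map $G\mapsto F_0^{Nk}\,G(F)$ takes values in the polynomials of degree at most $NkA$ in $P$ variables, a space of dimension at most $(2NkA)^P$. Thus some $G\neq0$ vanishes on the image of $F$. Let $v$ be a maximum point of $|G|$ on $[-1,1]^N$ and normalize $G(v)=1$. Repeated use of Markov's inequality gives $|\partial^\beta G(v)|\leq k^{2|\beta|}$. If $\xi\in\C^N$ and $\|\xi\|_\infty<1/(2Nk^2)$, then Taylor's formula yields
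\[
|G(v+\xi)-1|\leq\exp\big(Nk^2\|\xi\|_\infty\big)-1<1.
\]
Hence $v+\xi$ does not lie in the image of $F$.
\end{proof}

\section{Degenerate and holonomic activation functions}\label{app activations}

Every function $p(z)+Ce^{\lambda z}$ is degenerate. Conversely, let $U=\K$, let $\sigma$ be degenerate and not a polynomial, and let $g=\sigma^{(j)}$ satisfy $(c_0+c_1z)g'=c_2g$. If $c_1\neq0$, expand $g=\sum_kg_k(z-z_0)^k$ at $z_0=-c_0/c_1$. The equation becomes $(c_1k-c_2)g_k=0$ for all $k$, so $g$ is a polynomial, a contradiction. Thus $c_1=0$, and $c_0\neq0$ because $g\not\equiv0$. It follows that $g$ is a multiple of $e^{\lambda z}$ with $\lambda=c_2/c_0\neq0$. Integrating $j$ times gives $\sigma=p+Ce^{\lambda z}$.

Suppose next that $\sigma$ extends meromorphically to $\C$ and satisfies $\sum_{i=0}^kp_i\sigma^{(i)}=0$ with $p_k\neq0$. At a pole of $\sigma$, the derivative $\sigma^{(k)}$ has a pole of higher order than all lower derivatives, so $p_k$ vanishes there. Hence $\sigma$ has only finitely many poles. This shows that $\tanh$, the sigmoid $(1+e^{-z})^{-1}$ and the SiLU function $z(1+e^{-z})^{-1}$ are not holonomic. Finally, a function is holonomic if and only if its derivatives span a finite-dimensional space over the field of rational functions, and this property passes from $\sigma$ to $\sigma'$. Since the derivative of the softplus function $\log(1+e^z)$ is the sigmoid, softplus is not holonomic either.

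\end{document}
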